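\documentclass[12pt,a4paper]{article}
\usepackage{enumerate}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Critical memory lengths in multiclass discrimination\\ from Markov data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The present class of a stationary hidden Markov model with $m$ classes is to be inferred from the present observation and $l$ earlier ones. Let $R_l$ be the Bayes risk. Earlier work bounds the tail of the curve $l\mapsto R_l$. We ask what the whole curve can look like, and show that it is a staircase with at most $m-1$ steps: there are lengths $\tau_1,\ldots,\tau_{m-1}$ such that
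\[
R_l-R_L\le C_m\max_k\,\min\{1,L/\tau_k\}^{1/2}e^{-l/\tau_k}\qquad\mbox{for all } 0\le l<L\le\infty .
\]
Nothing is assumed about the transition matrix or the distributions of the observations, and $C_m$ depends on $m$ only. The number $m-1$ and the shape of the steps are optimal. With $m(m-1)$ explicit lengths the constant is polynomial in $m$.

As a consequence we determine how often a doubling of the number of observations can lower the risk by more than $\varepsilon$. The maximum over all models with $m$ classes is $(m-1)\big(2\log_2(1/\varepsilon)+\log_2\log(1/\varepsilon)\big)+O(1)$.
\end{abstract}

\section{Introduction}

In on-line pattern recognition one observes a stream of patterns $\ldots,X_{-1},X_0$. Each $X_{-n}$ belongs to an unobservable class $Y_{-n}$ in $M=\{1,\ldots,m\}$, $m\ge2$. If successive classes are dependent, like the letters of a handwritten text, then earlier patterns carry information on $Y_0$. A rule with memory $l$ decides on the basis of $X_{-l}^0=(X_0,\ldots,X_{-l})$, and the smallest error probability of such a rule is
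\[
R_l=E\min_y P(Y_0\ne y\mid X_{-l}^0).
\]
As $l$ grows, $R_l$ decreases to the risk $R_\infty$ of the best rule which uses the full past. Memory is costly, since for a nonparametric rule every further pattern raises the dimension of the estimation problem. So one would like to know for which $l$ more memory pays.

Christensen, Irle and Willert \cite{CIW} studied this question for hidden Markov models. Under their assumption $(A)$, that all transition probabilities and all densities are positive, they proved $R_l-R_\infty\le\gamma^{l+1}$ with some $\gamma<1$ depending on the model. In their experiments the risk fell markedly from $l=0$ to $l=1$ and then stalled.

A bound of this kind locates a point after which nothing is left to gain. That point may be arbitrarily remote, even under $(A)$, and then $l$ has to be chosen on the part of the curve which precedes it. Can the risk keep falling by small amounts over many orders of magnitude of $l$? Can it stall and start to fall again any number of times? We show that the number of classes alone restricts such behaviour. Write
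\[
g_\tau(l,L)=\min\{1,L/\tau\}^{1/2}\,e^{-l/\tau}.
\]
This quantity is small if $L\ll\tau$ or $l\gg\tau$, so it describes a single step at $\tau$. Our main result is that every model has \emph{critical memory lengths} $\tau_1,\ldots,\tau_{m-1}$ with
\begin{equation}\label{eq:intro}
R_l-R_L\le C_m\max_k g_{\tau_k}(l,L),\qquad 0\le l<L\le\infty,
\end{equation}
where $C_m$ depends on $m$ only. Monotonicity by itself would allow about $1/\varepsilon$ widely separated drops of size $\varepsilon$. By \eqref{eq:intro} there are at most $m-1$ of them, however small $\varepsilon$ is. The case $L=\infty$ gives exponential convergence without $(A)$, but the substance of \eqref{eq:intro} lies in finite $L$ and in the uniformity over all models.

The closest earlier work concerns the forgetting of the initial distribution by the filter. Exponential forgetting under positivity assumptions is treated in \cite{AZ,LM}, and under a weaker condition on merging paths in \cite{Tr}. Its rate is related to the gap between the first two Lyapunov exponents in \cite{AZ,CoL}. Forgetting may fail \cite{Ka}. Whether it holds depends on the rank of the limits of normalized matrix products \cite{KR,CvH}. For quantum trajectories, exterior powers were used in \cite{BFPP} to prove exponential approach to rank one, and limiting ranks above one are treated in \cite{BPS}. We take from these papers the ideas of following the rank of a matrix product and of controlling it by determinants. Their bounds involve a single rate, which depends on the model, and do not restrict the curve before that rate sets in. A bound that is uniform over all models is known for predicting the next \emph{observation}: a window of length $l$ has average excess logarithmic loss at most $(\log m)/l$, see \cite{SKLV}. For the hidden class no uniform rate exists, as the examples in Section \ref{sec:choice} show.

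The form of \eqref{eq:intro} recalls the $m-1$ relaxation times of a Markov chain and the hierarchies of time scales in metastability \cite{FW,LX}. For certain random walks on trees the required memory is indeed a relaxation time \cite{CL}. In general, however, the $\tau_k$ cannot be read from the transition matrix. They belong to the posterior distribution, which evolves nonlinearly in a continuum of states. We know of no earlier bound on the number of its time scales.

Our model is the following. The classes $(Y_{-n})_{n\ge0}$ form a stationary Markov chain with transition matrix $(p_{ij})$ and marginal distribution $\pi$. The chain may be periodic or reducible. Given the classes, the observations are independent, and $X_{-n}$ has density $f_{Y_{-n}}$ with respect to a $\sigma$-finite measure $\mu$ on an arbitrary measurable space. Transition probabilities and densities may vanish. We shall bound
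\[
d(l,L)=E\max_{B\subseteq M}\big|P(Y_0\in B\mid X_{-L}^0)-P(Y_0\in B\mid X_{-l}^0)\big| .
\]
Clearly $R_l-R_L\le d(l,L)$, and the same holds for the Bayes risks under any loss function with values in $[0,1]$.

In Section \ref{sec:main} we derive \eqref{eq:intro} from two tools. The first says that the posterior hardly moves as long as certain approximate ranks stay constant. The second says that these ranks change on at most $m-1$ scales. In Section \ref{sec:choice} we draw consequences for the choice of memory and show that \eqref{eq:intro} is optimal. The two tools are proved in Section \ref{sec:proof}.

\section{Critical Memory Lengths}\label{sec:main}

For a real matrix or vector $A$ let $|A|$ be the sum of the absolute values of its entries, $\|A\|$ its spectral or Euclidean norm, and $[A]=A/|A|$. Rows and columns are denoted by $A_{i\cdot}$ and $A_{\cdot i}$, and $\one$ is the column of ones. An $m\times m$ matrix has singular values $\sigma_1\ge\cdots\ge\sigma_m$, and we put $\sigma_{m+1}=0$. Note that $\|A\|\le|A|\le m^2\|A\|$.

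We first place all models with $m$ classes in one compact set. The construction is a matrix version of Blackwell's standard measure of an experiment \cite{Bl}.

\begin{remark}\label{rem:model}
\begin{enumerate}[(i)]
\item Let $\cA$ be the set of nonnegative $m\times m$ matrices with $|A|=1$. Let $\cS$ be the set of Borel measures $a$ on $\cA$ for which $P_a=\int A\,a(dA)$ is a stochastic matrix. Every $a\in\cS$ has mass $m$, and $\cS$ is compact and metrizable in the weak topology. Define the product $ab$ by
\[
\int\psi\,d(ab)=\iint\psi(AB)\,a(dA)\,b(dB),
\]
where a bounded measurable $\psi$ on $\cA$ is extended by $\psi(cA)=c\,\psi(A)$, $c\ge0$. The product is associative and jointly continuous, and $P_{ab}=P_aP_b$. Its unit $a^0$ is the mass $m$ at the point $I/m$.

\item Each $a\in\cS$ generates a process $Z_0,(A_1,Z_1),(A_2,Z_2),\ldots$ with $Z_t\in M$ through
\[
P(A_t\in dA,\ Z_t=j\mid Z_{t-1}=i,\mbox{ earlier variables})=A_{ij}\,a(dA).
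\]
Unless stated otherwise, $Z_0$ is uniformly distributed. Then $(A_1,\ldots,A_t)$ has density $|A_1\cdots A_t|/m$ with respect to $a^{\otimes t}$, and
\[
J_t=[A_1\cdots A_t],\qquad J_0=I/m,
\]
is the conditional distribution of $(Z_0,Z_t)$ given $A_1,\ldots,A_t$. The law of $J_t$ is $a^t/m$. The posterior $\xi_t=J_t\one$ of $Z_0$ is a martingale with $\|\xi_t\|\le1$. Hence
\[
\Delta(n,N)=E\|\xi_N-\xi_n\|^2,\qquad 0\le n\le N,
\]
is additive over adjacent intervals and is at most $1$.

\item For a hidden Markov model let $\tilde p_{ij}=\pi_jp_{ji}/\pi_i$ be the reversed transition probabilities, with $\tilde p_{ij}=\delta_{ij}$ if $\pi_i=0$. Put $A(x)_{ij}=f_i(x)\tilde p_{ij}$. We associate with the model the image $a\in\cS$ of the measure $|A(x)|\,\mu(dx)$ under $x\mapsto[A(x)]$. Then $Z_t=Y_{-t}$, $A_t=[A(X_{-t+1})]$ is the process generated by $a$, started from $\pi$.
\end{enumerate}
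\end{remark}

\begin{lemma}\label{lem:reduce}
For $0\le l<L<\infty$ we have $d(l,L)\le m\,\Delta(l+1,L+1)^{1/2}$.
\end{lemma}

\begin{proof}
Let $u=(\pi_i\xi_{L+1}(i))_i$ and $v=(\pi_i\xi_{l+1}(i))_i$. The two posteriors in $d(l,L)$ are $[u]$ and $[v]$. The law of $(A_1,\ldots,A_{L+1})$ for the initial distribution $\pi$ has density $m|u|$ with respect to its law for the uniform one. If $u\ne0$, then $v\ne0$ and
\[
|u|\cdot\tfrac12\big|[u]-[v]\big|\le|u-v|\le\|\xi_{L+1}-\xi_{l+1}\| .
\]
Now take expectations and use the Cauchy--Schwarz inequality.
\end{proof}

Next we introduce the quantities from which the critical lengths are obtained.

\begin{remark}\label{rem:const}
Set
\[
\beta=\frac1{24m^4},\qquad \theta=\frac{\beta}{16m^2}=\frac1{384m^6}.
\]
For $i\in M$, $2\le r\le m+1$ and $b\in\cS$ let
\[
\varphi_{i,r}(b)=\int\min\{\sigma_r(A),|A_{\cdot i}|\}\,b(dA).
\]
Thus $\varphi_{i,r}(a^t)$ measures the extent to which rank $r$ survives $t$ steps on paths which end in $i$. The function $\varphi_{i,r}$ is continuous on $\cS$. For $A,B\in\cA$ we have $\sigma_r(AB)\le\sigma_r(B)$ and $|(AB)_{\cdot i}|\le|B_{\cdot i}|$, so that
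\begin{equation}\label{eq:mono}
\varphi_{i,r}(a^t)\le m\,\varphi_{i,r}(a^s)\qquad\mbox{for } t\ge s .
\end{equation}
For $2\le r\le m$ and $0<\eta\le\theta$ let
\[
t_{i,r}(\eta)=\inf\{t\ge0:\varphi_{i,r}(a^t)\le\eta\}.
\]
Since $\varphi_{i,r}(a^0)=1$, we have $1\le t_{i,r}(\theta)\le t_{i,r}(\eta)\le\infty$.
\end{remark}

Here are the two tools. In the first, all ranks above $r(i)$ have died out by time $T$, while rank $r(i)$ survives until time $S$.

\begin{theorem}\label{thm:plateau}
Let $a\in\cS$, $0<\eta\le\theta$ and $S,T\in\N$. Suppose that for every $i\in M$ there is $r(i)\in\{1,\ldots,m\}$ such that
\begin{enumerate}[(a)]
\item $\varphi_{i,r(i)+1}(a^T)\le m\theta$,
\item $r(i)=1$ or $t_{i,r(i)}(\eta)\ge S$.
\end{enumerate}
Then for all $0\le n\le N$
\[
\Delta(n,N)\le 2^{17}m^8\eta^{-3}\Big(\frac NS+e^{-n/(8m^3T)}\Big).
\]
If, in place of (a) and (b), $t_{i,m}(\eta)\ge S$ for some $i$, then this bound holds without the exponential term.
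\end{theorem}

\begin{theorem}\label{thm:count}
There is $\eta_m\in(0,\theta]$, depending on $m$ only, with the following property. For every $a\in\cS$ there is a set of at most $m-1$ positive integers which meets each of the intervals
\[
\big[\,t_{i,r}(\theta),\ t_{i,r}(\eta_m)/\eta_m\,\big],\qquad i\in M,\quad 2\le r\le m,\quad t_{i,r}(\eta_m)<\infty .
\]
\end{theorem}

Together they give our main result.

\begin{theorem}\label{thm:main}
\begin{enumerate}[(i)]
\item There is a constant $C_m$, depending on $m$ only, such that for every stationary hidden Markov model with $m$ classes there are $\tau_1,\ldots,\tau_{m-1}\in[1,\infty)$ with
\[
R_l-R_L\le d(l,L)\le C_m\max_k g_{\tau_k}(l,L)\qquad\mbox{for all }0\le l<L\le\infty .
\]
\item The same inequality holds with the constant $2^{25}m^{16}$ if the $\tau_k$ are replaced by those of the $m(m-1)$ numbers $16m^3t_{i,r}(\theta)$ which are finite. An empty maximum is read as $0$.
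\end{enumerate}
\end{theorem}

\begin{proof}
Let $0<\eta\le\theta$ and $\kappa\ge1$. Let $\cT\subset\N$ be a finite set which meets every interval $[t_{i,r}(\theta),\kappa\, t_{i,r}(\eta)]$ with $t_{i,r}(\eta)<\infty$. Write $\tau(s)=16m^3s$. We claim that
\begin{equation}\label{eq:general}
d(l,L)\le 2^{12}m^{13/2}\kappa^{1/2}\eta^{-3/2}\max_{s\in\cT}g_{\tau(s)}(l,L).
\end{equation}
Part (i) follows from Theorem \ref{thm:count} with $\eta=\eta_m$ and $\kappa=1/\eta_m$, adding arbitrary lengths if there are fewer than $m-1$. Part (ii) follows with $\eta=\theta$ and $\kappa=1$, since $\theta^{-3/2}\le2^{13}m^9$.

By martingale convergence it suffices to prove \eqref{eq:general} for finite $L$. Put $n=l+1$ and $N=L+1$, so that $n\le L$ and $N\le2L$. Let $T$ be the largest element of $\cT$ with $T\le n$, and let $s$ be the smallest with $s>n$. Call a pair $(i,r)$, $2\le r\le m$, \emph{early} if $t_{i,r}(\eta)<\infty$ and its interval contains an element of $\cT$ not exceeding $n$. Otherwise call it \emph{late}. Let $r(i)$ be the largest $r$ for which $(i,r)$ is late, and $r(i)=1$ if there is none.

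An early pair has $t_{i,r}(\theta)\le T$, hence $\varphi_{i,r}(a^T)\le m\theta$ by \eqref{eq:mono}. A late pair has $t_{i,r}(\eta)\ge s/\kappa$. So Theorem \ref{thm:plateau} applies with $S=\lceil s/\kappa\rceil$. Together with $\Delta\le1$ it gives
\[
\Delta(n,N)\le2^{17}m^8\eta^{-3}\Big(\kappa\min\{1,N/s\}+e^{-n/(8m^3T)}\Big).
\]
If $s$ does not exist, all late pairs have $t_{i,r}(\eta)=\infty$, and the first term disappears on letting $S\to\infty$. If $T$ does not exist, all pairs are late, and the second term is absent.

From $l<s$ we get $e^{-2l/\tau(s)}\ge1/2$, and from $T\le L$ we get $L/\tau(T)\ge1/(16m^3)$. Therefore
\[
\min\{1,N/s\}\le64m^3g_{\tau(s)}(l,L)^2,\qquad e^{-n/(8m^3T)}\le16m^3g_{\tau(T)}(l,L)^2 .
\]
Hence $\Delta(n,N)\le2^{24}m^{11}\kappa\,\eta^{-3}\max_{t\in\cT}g_{\tau(t)}(l,L)^2$, and Lemma \ref{lem:reduce} yields \eqref{eq:general}.
\end{proof}

\section{Choice of Memory}\label{sec:choice}

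Theorem \ref{thm:main} confines the benefit of additional memory to $m-1$ ranges. On a logarithmic scale their width is the same for all models.

\begin{corollary}
Let $0<\varepsilon<1$. If $[l,L]$ meets none of the $m-1$ intervals
\[
\big[(\varepsilon/C_m)^2\,\tau_k,\ \tau_k\log(C_m/\varepsilon)\big],
\]
then $R_l-R_L\le\varepsilon$.
\end{corollary}

\begin{proof}
For each $k$, either $L$ lies below the interval or $l$ lies above it. In both cases $g_{\tau_k}(l,L)\le\varepsilon/C_m$.
\end{proof}

The extremal case turns out to be the simplest problem in which memory helps, namely repeated measurement of a constant class. Given $\tau_1,\ldots,\tau_{m-1}\ge1$, choose real numbers $c_1<\cdots<c_m$ with $c_{k+1}-c_k=2\tau_k^{-1/2}$. In the \emph{Gaussian model} the transition matrix is $I$, the distribution $\pi$ is uniform, and $f_k$ is the normal density with mean $c_k$ and variance $1$. The Bayes rule selects the $c_k$ nearest to the sample mean. With $\Phi$ the standard normal distribution function, its risk is
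\[
\Gamma_l=\frac2m\sum_{k=1}^{m-1}\Phi\Big(-\sqrt{(l+1)/\tau_k}\Big).
\]

\begin{proposition}\label{prop:gauss}
For $2l+1\le L\le\infty$
\begin{equation}\label{eq:gauss}
\Gamma_l-\Gamma_L\ge\frac1{15m}\sum_{k=1}^{m-1}g_{\tau_k}(l,L).
\end{equation}
Hence for every stationary hidden Markov model with $m$ classes there is a Gaussian model with $m$ classes such that $R_l-R_L\le15mC_m(\Gamma_l-\Gamma_L)$ whenever $L\ge2l+1$.
\end{proposition}

\begin{proof}
Fix $\tau\ge1$ and put $x=\sqrt{(l+1)/\tau}$, $y=\sqrt{(L+1)/\tau}$ and $w=\min\{1,y\}/4$. Since $y\ge\sqrt2\,x$, we have $x+w\le y$. Also $(x+w)^2/2\le x^2+w^2\le l/\tau+17/16$. Thus
\[
\Phi(-x)-\Phi(-y)\ge\frac{w}{\sqrt{2\pi}}\,e^{-(x+w)^2/2}\ge\frac1{30}\,g_\tau(l,L).
\]
This proves \eqref{eq:gauss}. The second assertion follows from Theorem \ref{thm:main}.
\end{proof}

A natural way to search for a good memory is to double the number of observations repeatedly, that is, to try $l_j=2^j-1$ for $j=0,1,\ldots$. Let $N_m(\varepsilon)$ be the maximum, over all stationary hidden Markov models with $m$ classes, of the number of $j$ with $R_{l_j}-R_{l_{j+1}}>\varepsilon$. Monotonicity gives only $N_m(\varepsilon)\le1/\varepsilon$.

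\begin{theorem}\label{thm:doubling}
For fixed $m$ and $\varepsilon\to0$
\[
N_m(\varepsilon)=(m-1)\Big(2\log_2\frac1\varepsilon+\log_2\log\frac1\varepsilon\Big)+O(1).
\]
This remains true if only models satisfying $(A)$ are admitted. Moreover, there is an absolute constant $c$ with $N_m(\varepsilon)\le c\,m^2\log(m/\varepsilon)$ for all $m\ge2$ and $0<\varepsilon<1$.
\end{theorem}

\begin{proof}
For $0<u\le1/e$ put $\lambda(u)=2\log_2(1/u)+\log_2\log(1/u)$. If $\tau\ge1$ and $g_\tau(l_j,l_{j+1})>u$, then
\[
u^2\tau/2<2^j<2\tau\log(1/u).
\]
This leaves at most $\lambda(u)+3$ values of $j$. Both upper bounds now follow from Theorem \ref{thm:main}, with $u=\varepsilon/C_m$ and $u=\varepsilon/(2^{25}m^{16})$ respectively.

Conversely, $g_\tau(l_j,l_{j+1})>u$ whenever $9u^2\tau\le2^j\le\tau\log(1/u)$, as one sees by treating $2^j\le\tau$ and $2^j>\tau$ separately. Take $u=15m\varepsilon$ and the Gaussian model with $\tau_k=u^{-3k}$. The resulting $m-1$ ranges of $j$ are disjoint, and each contains at least $\lambda(u)-5$ nonnegative integers. By \eqref{eq:gauss}, $\Gamma_{l_j}-\Gamma_{l_{j+1}}>\varepsilon$ for all of them.

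Finally, replace the transition matrix $I$ by $(1-\delta)I+\delta\one\one^\top/m$. Then $(A)$ holds, and by coupling the risk with memory $l$ changes by at most $l\delta$. So these finitely many strict inequalities persist for small $\delta>0$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Theorem \ref{thm:main}(i) is optimal in three respects, whatever the constant and even under $(A)$. The number $m-1$ cannot be lowered, the exponent $1/2$ cannot be raised, and $e^{-l/\tau}$ cannot be replaced by $\exp(-(l/\tau)^\alpha)$ with $\alpha>1$. By the first paragraph of the last proof, each of these changes would contradict the lower bound for $N_m(\varepsilon)$.
\item The constant $C_m$ comes from a compactness argument and is not explicit. We do not know whether $m-1$ lengths and a polynomial constant can be had at the same time.
\end{enumerate}
\end{remark}

\subsection*{A rapidly mixing example}

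In the Gaussian model the class never changes, but long critical lengths do not require slow mixing. The following is a perturbation of a standard example of an unstable filter, compare \cite[Example 3.3]{CvH}. Let $B_n$ be independent fair signs and $\zeta_n$ independent standard normal variables, and put
\[
Y_n=(B_{n-1},B_n),\qquad X_n=(B_{n-1}B_n,\ \delta B_n+\zeta_n),\qquad \delta>0 .
\]
The chain has four states and is exactly stationary after two steps from any start. The first coordinates of $X_{-l}^0$ reveal the products $B_nB_0$ and are independent of $B_0$. The second coordinates then give $l+1$ independent measurements of $B_0$. So $R_l=\Phi(-\delta\sqrt{l+1})$. The step lies at $\delta^{-2}$ and can be moved arbitrarily far without changing the transition matrix. In particular, a risk which has stalled may still fall later. Theorem \ref{thm:main} limits how often this can happen.

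\section{Proofs for Section \ref{sec:main}}\label{sec:proof}

The plan for Theorem \ref{thm:plateau} is as follows. If a state $i$ is visited often, then by (a) the product of the observed matrices is exponentially close to rank at most $r(i)$ (Lemma \ref{lem:flat}). The further movement of the posterior is then controlled by the row space of this product (Lemma \ref{lem:compare}). By (b), the same row spaces keep occurring until time $S$ (Lemma \ref{lem:ref}). Since the total movement is at most $1$, the movement per step can only be of order $1/S$.

Call $A\in\cA$ \emph{$r$-flat} if $\sigma_r(A)\le\beta$.

\begin{lemma}\label{lem:flat}
Let $b\in\cS$, $2\le r\le m+1$, $q\in\N$ and $k\le4mq$. Let $\Omega\subseteq\cA^k$ be the set of tuples with at least $q$ entries that are $r$-flat. Then
\[
\int_\Omega\sigma_r(A_1\cdots A_k)\,db^{\otimes k}\le2^me^{-q/(2m)} .
\]
\end{lemma}

\begin{proof}
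We may assume $r\le m$. For a real $r\times m$ matrix $B$ consider the symmetric convex set $K_B=\{Bx:x\in[-1,1]^m\}\subset\R^r$. Its support function is $z\mapsto|z^\top B|$. Put $V(B)=\frac12\vol(K_B)^{1/r}$. By the volume formula for zonotopes, $V(B)^r$ is the sum of the absolute values of the $r\times r$ minors of $B$. Let $\chi(A)$ be the indicator that $A$ is $r$-flat. We claim that
\begin{equation}\label{eq:volume}
\int2^{\chi(A)/r}\,V(BA)\,b(dA)\le(1+m^{3/2}\beta)\,V(B).
\end{equation}
The argument is a variant of the Brunn--Minkowski inequality for random sets \cite{Vi}.

We may assume $\rank B=r$, since otherwise both sides vanish. Let $\omega$ be the surface area measure of $K_B$. For a compact convex set $K$ with support function $h_K$ put
\[
w(K)=\frac1{r\vol(K_B)}\int h_K\,d\omega .
\]
Then $w$ is linear under Minkowski combinations and $w(K_B)=1$. Minkowski's first inequality \cite[Theorem 7.2.1]{Sch} states that
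\begin{equation}\label{eq:mink}
\vol(K)^{1/r}\le\vol(K_B)^{1/r}\,w(K).
\end{equation}
In particular $V(BA)\le V(B)\,w(K_{BA})$. Since $P_b$ is stochastic, $\int|yA|\,b(dA)\le|y|$ for every row vector $y$. Hence
\begin{equation}\label{eq:wmean}
\int w(K_{BA})\,b(dA)\le1 .
\end{equation}

Now let $A$ be $r$-flat and put $\delta=\sqrt m\,\beta$. The row space of $B$ has dimension $r$, so it contains a vector $y=z^\top B\ne0$ with $\|yA\|\le\beta\|y\|$, and therefore $|yA|\le\delta|y|$. Thus $K_{BA}$ lies in the slab $\{u:|z^\top u|\le\delta|y|\}$. Choose $x\in K_B$ with $z^\top x=|y|$. The two translates $K_{BA}\pm\delta x$ lie on opposite sides of the hyperplane $z^\perp$, and both are contained in $K_{BA}+\delta K_B$. So this set has at least twice the volume of $K_{BA}$, and \eqref{eq:mink} gives
\[
2^{1/r}V(BA)\le V(B)\big(w(K_{BA})+\delta\big).
\]
Since $b$ has mass $m$, \eqref{eq:volume} follows from \eqref{eq:wmean}.

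Iterating \eqref{eq:volume}, and using $km^{3/2}\beta\le q/(6m)$ and $\log2-1/6>1/2$, we obtain
\[
\int_\Omega V(BA_1\cdots A_k)\,db^{\otimes k}\le2^{-q/m}e^{q/(6m)}V(B)\le e^{-q/(2m)}V(B).
\]
Let $B$ run through the $\binom mr\le2^m$ matrices formed by $r$ rows of $I$. They have $V(B)=1$. For any $m\times m$ matrix $A$, the product $\sigma_1(A)\cdots\sigma_r(A)$ is the spectral norm of the matrix of its $r\times r$ minors. Hence $\sigma_r(A)^r\le\sum_BV(BA)^r$, and so $\sigma_r(A)\le\sum_BV(BA)$. The assertion follows.
\end{proof}

Fix $a\in\cS$ and a horizon $h\in\N_0$. For $J\in\cA$ let
\[
D(J)=\int|JA|\;\big\|[JA]\one-J\one\big\|^2\,a^h(dA),
\]
with integrand $0$ where $JA=0$. This is the total variance of a random probability vector, so $0\le D\le1$. Given $A_1,\ldots,A_t$, the next $k$ matrices have density $|J_tA_{t+1}\cdots A_{t+k}|$ with respect to $a^{\otimes k}$. Therefore
\begin{equation}\label{eq:budget}
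ED(J_t)=\Delta(t,t+h),\qquad\sum_{t\ge0}ED(J_t)\le h .
\end{equation}

\begin{lemma}\label{lem:compare}
\begin{enumerate}[(i)]
\item If $J,J'\in\cA$ and $J'=FJ+H$ with real matrices $F,H$, then
\[
D(J')\le32m\|F\|^2D(J)+16|H| .
\]
\item Let $A,B,B'\in\cA$ with $BA\ne0$ and $B'A\ne0$. Let $1\le r\le m$ and $0<\gamma\le1$. If $\sigma_r([BA])\ge\gamma$, then
\[
D([B'A])\le\frac{128m}{\gamma^2}\,D([BA])+\frac{32m^2}{\gamma}\,\sigma_{r+1}(A)\Big(\frac1{|BA|}+\frac1{|B'A|}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $A\in\cA$ put $s=|JA|$, $s'=|J'A|$ and
\[
y=J'A\one-sJ'\one=y_1+y_2,\qquad y_1=F(JA\one-sJ\one),\qquad y_2=H(A\one-s\one).
\]
The entries of $y$ sum to $s'-s$. The integrand of $D(J')$ is $\psi=\|v\|^2/s'$, where
\[
v=J'A\one-s'J'\one=y-(s'-s)J'\one .
\]
We have $|v|\le2|y|$ and $|v|\le2s'$, hence $\psi\le4|y|$. For $s>0$ we also have $\psi\le8|y|^2/s$. This is immediate if $s'\ge s/2$, and otherwise it follows from $\psi\le4|y|$ and $|y|\ge s-s'>s/2$.

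If $|y_1|\le|y_2|$, then $\psi\le8|y_2|$. Otherwise $y_1\ne0$, so $s>0$, and
\[
\psi\le32|y_1|^2/s\le32m\|F\|^2\,\|JA\one-sJ\one\|^2/s .
\]
The last quotient is the integrand of $D(J)$. Since $s$ and each entry of $A\one$ have integral $1$, we have $\int|y_2|\,da^h\le2|H|$. This proves (i).

(ii) Put $J=[BA]$, $J'=[B'A]$ and $\rho=\sigma_{r+1}(A)\,(1/|BA|+1/|B'A|)$. If $\rho>\gamma/2$, the bound exceeds $1$. So let $\rho\le\gamma/2$. Let $\Pi$ be the orthogonal projection onto the span of the first $r$ right singular vectors of $A$. Then
\[
\|J(I-\Pi)\|+\|J'(I-\Pi)\|\le\rho ,
\]
and so $\sigma_r(J\Pi)\ge\gamma/2$. Hence $J\Pi$ has rank exactly $r$, and its pseudoinverse satisfies $(J\Pi)^+J\Pi=\Pi$ and $\|(J\Pi)^+\|\le2/\gamma$. For $F=J'(J\Pi)^+$ we get $\|F\|\le2/\gamma$ and
\[
H=J'-FJ=J'(I-\Pi)-FJ(I-\Pi),\qquad |H|\le m^2\|H\|\le2m^2\rho/\gamma .
\]
Now apply (i).
\end{proof}

Let $Q_i^n(dA)=|A_{i\cdot}|\,a^n(dA)$. This is the law of $[A_1\cdots A_n]$ given $Z_0=i$. For nonnegative matrices we have
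\begin{equation}\label{eq:junction}
|BA|\ge|B_{\cdot i}|\,|A_{i\cdot}| .
\end{equation}

\begin{lemma}\label{lem:ref}
Let $i\in M$ and $1\le r\le m$, and suppose that $r=1$ or $t_{i,r}(\eta)\ge S$. Put $\gamma=\eta/(4m^2)$. There is a probability measure $\nu$ on $\cA$ such that for every $n\ge0$ and independent $B\sim\nu$, $A\sim Q_i^n$
\[
E\frac1{|B_{\cdot i}|}\le\frac1\gamma,\qquad ED([BA])\le\frac h{\gamma S},\qquad P\big(\sigma_r([BA])<\gamma\big)\le\frac n{\gamma S}.
\]
\end{lemma}

\begin{proof}
For $r=1$ let $B$ be the matrix whose only nonzero entry is $B_{ii}=1$. Then $[BA]$ has a single nonzero row, so $D([BA])=0$ and $\sigma_1([BA])\ge m^{-1/2}\ge\gamma$.

Let $r\ge2$ and $\mathcal E_t=\{Z_t=i,\ \sigma_r(J_t)\ge2m\gamma\}$. Recall that $P(Z_t=i\mid A_1,\ldots,A_t)=|(J_t)_{\cdot i}|$. For $0\le t<S$ we have
\[
4m\gamma=\frac\eta m<\frac{\varphi_{i,r}(a^t)}m=E\min\{\sigma_r(J_t),|(J_t)_{\cdot i}|\}\le2m\gamma+P(\mathcal E_t).
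\]
So $c=\sum_{t<S}P(\mathcal E_t)\ge2\gamma S$. Define
\[
\nu=\frac1c\sum_{t<S}P(J_t\in\cdot\,,\ \mathcal E_t).
\]
The first inequality follows from $E\big[1_{\{Z_t=i\}}/|(J_t)_{\cdot i}|\big]\le1$.

Conditionally on $\mathcal E_t$, the matrix $[A_{t+1}\cdots A_{t+n}]$ is independent of $J_t$ and has law $Q_i^n$. Hence $[BA]$ has law $c^{-1}\sum_{t<S}P(J_{t+n}\in\cdot\,,\ \mathcal E_t)$. With \eqref{eq:budget} this gives the second inequality. For the third it suffices to prove
\begin{equation}\label{eq:cross}
\sum_{t\ge0}P\big(\sigma_r(J_t)\ge2m\gamma,\ \sigma_r(J_{t+n})<\gamma\big)\le2n .
\end{equation}

The sequence $(J_t)$ is a Markov chain. Start it from some $J$ with $\sigma_r(J)<\gamma$. Let $\Omega_k\subseteq\cA^k$ be the set of tuples for which $\sigma_r$ first reaches the level $2m\gamma$ at step $k$. On $\Omega_k$
\[
2m\gamma\,|JA_1\cdots A_k|\le\sigma_r(JA_1\cdots A_k)\le\gamma\,|A_1\cdots A_k| .
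\]
So the probability of ever reaching this level is
\[
\sum_k\int_{\Omega_k}|JA_1\cdots A_k|\,da^{\otimes k}\le\frac12\sum_k\int_{\Omega_k}\frac{|A_1\cdots A_k|}m\,da^{\otimes k}\le\frac12,
\]
because the last integrals are probabilities of disjoint events. By the strong Markov property, the expected number of downcrossings of $\sigma_r(J_t)$ from $[2m\gamma,\infty)$ to $[0,\gamma)$ is at most $2$. If the event in \eqref{eq:cross} occurs, a downcrossing is completed in $(t,t+n]$. Each downcrossing accounts for at most $n$ values of $t$, which proves \eqref{eq:cross}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plateau}]
Let $\gamma=\eta/(4m^2)$. Suppose first that $t_{i,m}(\eta)\ge S$. Use Lemma \ref{lem:ref} with $r=m$, $h=N$ and the law $Q_i^0$, which is the unit mass at $I/m$. Then $\sigma_m(B)\ge\gamma$ almost surely. Lemma \ref{lem:compare}(ii) with $A=B'=I/m$ yields
\[
\Delta(n,N)\le\Delta(0,N)=D(I/m)\le128m\gamma^{-3}N/S,
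\]
which proves the last assertion of the theorem.

Now assume (a) and (b). Put $q=\lfloor n/(4mT)\rfloor$. If $q=0$, the asserted bound exceeds $1$, so let $q\ge1$. Put $k=4mq$ and $h=N-kT$. Then
\[
\Delta(n,N)\le\Delta(kT,N)=ED(J_{kT}).
\]

The blocks $W_j=[A_{(j-1)T+1}\cdots A_{jT}]$ and the states $Z_{jT}$ form the process generated by $a^T$. Call $j$ \emph{regular} if $W_j$ is $(r(i)+1)$-flat, where $i=Z_{jT}$. Given everything up to time $(j-1)T$, the probability that $j$ is not regular is at most
\[
\sum_i\int|A_{\cdot i}|\,1_{\{\sigma_{r(i)+1}(A)>\beta\}}\,a^T(dA)\le\frac1\beta\sum_i\varphi_{i,r(i)+1}(a^T)\le\frac{m^2\theta}\beta=\frac1{16}.
\]
So, outside an event of probability at most $2^k16^{-k/2}=2^{-k}$, at least $k/2$ of the indices $1,\ldots,k$ are regular.

Let $\mathcal E_{j,i}$ be the event that $Z_{jT}=i$ and that at least $q$ of $W_{j+1},\ldots,W_k$ are $(r(i)+1)$-flat. For each $i$, this event occurs for all but the last $q$ of the regular indices $j$ with $Z_{jT}=i$. If there are $k/2$ regular indices, then at least $k/2-mq=k/4$ of the events $\mathcal E_{j,i}$ occur. Hence
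\begin{equation}\label{eq:average}
ED(J_{kT})\le2^{-k}+\frac4k\sum_{j=1}^k\sum_{i\in M}E\big[D(J_{kT});\,\mathcal E_{j,i}\big].
\end{equation}

Fix $j$ and $i$. Put $r=r(i)$, $B'=J_{jT}$ and $A=[W_{j+1}\cdots W_k]$, so that $J_{kT}=[B'A]$. Let $B$ be independent of the process, with the law $\nu$ of Lemma \ref{lem:ref}. By Lemma \ref{lem:compare}(ii), \eqref{eq:junction} and $D\le1$, we have almost surely on $\{Z_{jT}=i\}$
\[
D(J_{kT})\le1_{\{\sigma_r([BA])<\gamma\}}+\frac{128m}{\gamma^2}D([BA])+\frac{32m^2}\gamma\,\frac{\sigma_{r+1}(A)}{|A_{i\cdot}|}\Big(\frac1{|B_{\cdot i}|}+\frac1{|B'_{\cdot i}|}\Big).
\]
Given $Z_{jT}=i$, the variables $B$, $B'$ and $(W_{j+1},\ldots,W_k)$ are independent, and $A$ has law $Q_i^{(k-j)T}$. Since $(k-j)T+h\le N$, Lemma \ref{lem:ref} bounds the contribution of the first two terms by $128m\gamma^{-3}N/S$.

For the third term, note that $(W_{j+1},\ldots,W_k)$ has conditional density $|(W_{j+1}\cdots W_k)_{i\cdot}|$ with respect to $(a^T)^{\otimes(k-j)}$. The quotient $\sigma_{r+1}(A)/|A_{i\cdot}|$ does not depend on the normalization of $A$, so this density cancels its denominator. By Lemma \ref{lem:flat}, the conditional expectation of the quotient on $\mathcal E_{j,i}$ is at most $x=2^me^{-q/(2m)}$. Furthermore
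\[
E\Big[1_{\{Z_{jT}=i\}}\Big(\frac1{|B_{\cdot i}|}+\frac1{|B'_{\cdot i}|}\Big)\Big]\le\frac1\gamma+1\le\frac2\gamma .
\]
So the third term contributes at most $64m^2\gamma^{-2}x$. Inserting these bounds in \eqref{eq:average}, and using $2^{-k}\le x$ and $m\gamma\le1$, we get
\[
\Delta(n,N)\le2^{-k}+512m^2\gamma^{-3}\frac NS+256m^3\gamma^{-2}x\le2^{15}m^8\eta^{-3}\Big(\frac NS+x\Big).
\]
Since $\Delta\le1$, we may replace $x$ by
\[
\min\{1,x\}\le x^{1/m}=2e^{-q/(2m^2)}\le3e^{-n/(8m^3T)} .
\]
This completes the proof.
\end{proof}

We turn to Theorem \ref{thm:count}. Between two widely separated scales some power of $a$ is close to an idempotent of $\cS$. We attach a nonnegative integer to each idempotent and show that it falls whenever a rank dies out.

Let $e\in\cS$ with $e^2=e$. Then $P_e$ is an idempotent stochastic matrix. So its columns at transient states vanish, and its rows in a recurrent class $C$ all equal the stationary distribution $\pi_C$ of that class. Wherever $P_e$ has a zero entry, so has $e$-almost every $A$. Define the probability measure
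\[
Q_C(dA)=|\pi_CA|\,e(dA).
\]
A \emph{cluster} $G$ of $e$ is the union of all recurrent classes which share the same measure $Q_C$. We denote this measure by $Q_G$.

\begin{lemma}\label{lem:idem}
Let $e$ be idempotent.
\begin{enumerate}[(i)]
\item The measures $Q_G$ of different clusters are mutually singular.
\item The rank of $A$ is $Q_G$-almost surely equal to a constant $r_G\ge1$.
\item $Q_G$-almost surely, all columns of $A$ outside $G$ vanish.
\item $\varphi_{i,r}(e)>0$ if and only if $i$ lies in a cluster $G$ with $r\le r_G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start the process generated by $e$ from $\pi_C$, where $C\subseteq G$. Each $A_t$ has law $Q_C$, and so has $[A_1\cdots A_t]$, because $e^t=e$. Since the rows of $P_e$ in $C$ coincide, $A_1,A_3,A_5,\ldots$ are independent.

(i) The total variation distance between the laws of $(A_1,\ldots,A_t)$ for the initial distributions $\pi_C$ and $\pi_{C'}$ is
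\[
\frac12\int\big||\pi_CA|-|\pi_{C'}A|\big|\,e^t(dA).
\]
For every $t\ge1$ this is the distance between $Q_C$ and $Q_{C'}$. If $Q_C\ne Q_{C'}$, it tends to $1$ by the law of large numbers, so it equals $1$.

(ii) Let $r_G$ be the least rank which has positive probability under $Q_G$. With probability tending to $1$, one of $A_1,\ldots,A_t$ has this rank, and then $\rank(A_1\cdots A_t)\le r_G$. Hence $Q_G(\rank A\le r_G)=1$.

(iii) The columns of $A_1$ at transient states vanish. By (i), the rows of $A_2$ at recurrent states outside $G$ vanish. The rows of $A_2$ in $G$ are supported in $G$. So the columns of $A_1A_2$ outside $G$ vanish, and $[A_1A_2]$ has law $Q_G$.

(iv) Let $i\in C\subseteq G$. Since $\int(\pi_CA)_i\,e(dA)=\pi_C(i)>0$, the set $\{(\pi_CA)_i>0\}$ has positive $e$-measure. Almost everywhere on it we have $A_{\cdot i}\ne0$ and $\rank A=r_G$. So $\varphi_{i,r}(e)>0$ for $r\le r_G$.

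Conversely, let $\varphi_{i,r}(e)=\varphi_{i,r}(e^2)>0$. For a set of pairs $(B,A)$ of positive $e\otimes e$-measure we then have $\rank BA\ge r$ and $(BA)_{\cdot i}\ne0$. The latter means that $B_{\cdot j}\ne0$ and $A_{ji}>0$ for some $j$. Outside a null set, $j$ therefore lies in a recurrent class $C$, say in the cluster $G$, and $i\in C$. Since $|\pi_CA|>0$, we have $\rank A=r_G$ outside a null set. Hence $r\le r_G$.
\end{proof}

We define the \emph{index} of an idempotent as the sum over its clusters
\[
\ind(e)=\sum_G(r_G-1)\ge0 .
\]
The unit of $\cS$ has the single cluster $M$, with rank $m$. So its index is $m-1$.

\begin{lemma}\label{lem:index}
Let $e,e'$ be idempotents with $e'e=e'$. Then $\ind(e')\le\ind(e)$. The inequality is strict if $\varphi_{i,r}(e)>0$ and $\varphi_{i,r}(e')=0$ for some $i\in M$ and $r\ge2$.
\end{lemma}

\begin{proof}
Classes and clusters with a prime, and their distributions and ranks, refer to $e'$. From $P_{e'}P_e=P_{e'}$ we see that each $\pi_{C'}$ is stationary for $P_e$, and hence is a mixture of the $\pi_C$. So each $C'$, and each cluster $G'$, is a union of recurrent classes of $e$. Write $A_{G'}$ for the principal submatrix of $A$ on $G'$. We claim that
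\begin{equation}\label{eq:block}
\rank A_{G'}\ge r_{G'}\quad Q_G\mbox{-almost surely, whenever } G\cap G'\ne\emptyset .
\end{equation}
Choose recurrent classes $C\subseteq G$ and $C'\subseteq G'$ with $C\subseteq C'$. Draw $(B,A)$ from the probability measure $|\pi_{C'}BA|\,e'(dB)\,e(dA)$. Then $B$ has law $Q_{G'}$, and so has $[BA]$, because $e'e=e'$. The law of $A$ is $|\pi_{C'}A|\,e(dA)$, and $Q_G=Q_C$ is absolutely continuous with respect to it. By Lemma \ref{lem:idem}(iii) the columns of $B$ outside $G'$ vanish. The rows of $A$ in $G'$ are supported in $G'$. Hence $r_{G'}=\rank BA\le\rank A_{G'}$ almost surely, which proves \eqref{eq:block}.

Assign each cluster $G'$ to one cluster $G$ which meets it, and write $G'\to G$. Fix $G$ and let $A$ have law $Q_G$. On the recurrent states of $e$ the matrix $A$ is block diagonal, with one block for each recurrent class. The blocks of the classes $C\subseteq G$ are nonzero, because $Q_C=Q_G$. Let $n_G$ be the number of these classes which lie in no $G'$ with $G'\to G$. The sets $G'$ are disjoint, so \eqref{eq:block} gives
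\begin{equation}\label{eq:ranks}
r_G\ge n_G+\sum_{G'\to G}r_{G'} .
\end{equation}
It follows that $\sum_{G'\to G}(r_{G'}-1)\le r_G-1$, and this is also true if the sum is empty. Summation over $G$ yields $\ind(e')\le\ind(e)$.

Suppose that the indices are equal and that $\varphi_{i,r}(e)>0$ with $r\ge2$. By Lemma \ref{lem:idem}(iv), $i$ lies in a cluster $G$ with $r_G\ge r$. For this cluster $\sum_{G'\to G}(r_{G'}-1)=r_G-1\ge1$. By \eqref{eq:ranks}, exactly one $G'$ is assigned to $G$, and we have $r_{G'}=r_G$ and $n_G=0$. Thus $i\in G\subseteq G'$, and Lemma \ref{lem:idem}(iv) gives $\varphi_{i,r}(e')>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
If a finite family of compact intervals has no $m$ pairwise disjoint members, then some set of at most $m-1$ left endpoints meets all its members. To see this, take the largest left endpoint, discard the intervals which contain it, and repeat. The intervals whose endpoints are taken are pairwise disjoint.

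Suppose the theorem is false. Then there are $\delta_n\downarrow0$ and $a_n\in\cS$ such that $m$ of the intervals $[t_{i,r}(\theta),t_{i,r}(\delta_n)/\delta_n]$ of $a_n$ are bounded and pairwise disjoint. Number them from left to right by $k=1,\ldots,m$. Passing to a subsequence, we may assume that the $k$-th interval belongs to a pair $(i_k,r_k)$ which does not depend on $n$. Write $\varphi_k=\varphi_{i_k,r_k}$, and let $s_{k,n}$ be the time $t_{i_k,r_k}(\delta_n)$ of $a_n$. By compactness we may also assume that $a_n^{s_{k,n}}\to b_k$ for each $k$.

The closure of $\{b_k^j:j\ge1\}$ is a nonempty compact semigroup with continuous multiplication. Every such semigroup contains an idempotent \cite{Nu}. Let $e_k$ be one. For fixed $j$ we have $a_n^{js_{k,n}}\to b_k^j$, and $j\le1/\delta_n$ for large $n$. So the distance from $e_k$ to the set $\{a_n^{js_{k,n}}:1\le j\le1/\delta_n\}$ tends to $0$. Hence there are integers
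\[
u_{k,n}\in[s_{k,n},\,s_{k,n}/\delta_n]\qquad\mbox{with}\qquad a_n^{u_{k,n}}\to e_k .
\]
Put $u_{0,n}=0$ and let $e_0$ be the unit of $\cS$.

Let $1\le k\le m$. The number $u_{k-1,n}$ lies to the left of the $k$-th interval, so $\varphi_k(a_n^{u_{k-1,n}})>\theta$. On the other hand $\varphi_k(a_n^{u_{k,n}})\le m\delta_n$ by \eqref{eq:mono}. By continuity,
\[
\varphi_k(e_{k-1})\ge\theta,\qquad\varphi_k(e_k)=0 .
\]
If $b$ is a limit point of $a_n^{u_{k,n}-u_{k-1,n}}$, then $e_k=b\,e_{k-1}$, and therefore $e_ke_{k-1}=e_k$. Lemma \ref{lem:index} now gives
\[
m-1=\ind(e_0)>\ind(e_1)>\cdots>\ind(e_m)\ge0 .
\]
This is impossible, since the indices are integers.
\end{proof}

\end{document}
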